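# The Price of Absorption: A Parity Law for Heterogeneous Bandits over Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked bandit agents learn faster when they share rewards, even if their arm sets differ. Flooding with Absorption (FwA), due to Lee, Schmid and Yun, saves messages by stopping each reward at the first agents that hold the corresponding arm. We ask how far the redundancy of a network compensates for this blocking. Suppose that the network is $\kappa$-vertex-connected and that each agent holds an arm independently with probability $p$. We show that, in the worst case, absorption acts like a time-to-live of $p^{-\lceil\kappa/2\rceil}$, and we prove matching bounds on the group regret of UCB in terms of the network size, the arm density and the actual time-to-live. Odd connectivity is thus rounded up. A 2-connected network may give only a constant speed-up, every large 3-connected network gives a speed-up of order $1/p$ when the time-to-live is long, and 4-connectivity guarantees nothing more. The main ingredient is a percolation bound: deleting vertices with probability $p$ from an $N$-vertex $\kappa$-connected graph leaves at most $1+N\cdot O(p)^{\lceil\kappa/2\rceil}$ components in expectation. For odd $\kappa$, this rests on a weighted count of minimum vertex cuts.

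## 1 Introduction

A learner facing unknown options must spend some of its decisions on options that turn out to be poor. In the stochastic multi-armed bandit problem, the UCB policy keeps this cost logarithmic in the horizon [1]. A group of learners can divide the cost by exchanging observations, whether they are separated by a network [13] or have different sets of arms [20].

Lee, Schmid and Yun [14] combined these two features and proposed FwA. Under this protocol, an agent forwards a reward only if it does not hold the arm. They bounded the group regret by the clique covering numbers of *non-blocking graph powers*, and observed little loss relative to Flooding in experiments with random arm sets. Their bound does not say which networks make these covering numbers small. Since messages must find their way around the holders of an arm, vertex connectivity is the natural candidate.

Random obstructions are well understood when they affect links. A $\kappa$-edge-connected graph whose edges fail with probability $p$ becomes disconnected with probability $O(N^2p^\kappa)$ [15]. For odd $\kappa$ there are only $O(N)$ minimum edge cuts [8], a fact that Harris and Srinivasan [11] use to sharpen the analysis of random contraction.

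Less is known when the obstructions are vertices. Censor-Hillel et al. [3, 4] showed that the surviving vertices stay highly connected when $\kappa(1-p)^2=\Omega(\log N)$; see also the recent treatment by Christoph, Hunter and Sudakov [5]. That regime excludes networks of bounded connectivity. The parity argument for edges does not transfer either, because there can be quadratically many minimum vertex cuts [12] even for odd $\kappa$.

*Contributions.* For every $\kappa$, we determine the worst-case expected clique covering number of the non-blocking graph power, up to a factor depending only on $\kappa$. We show that the actual regret of UCB attains the same order. We also determine the least possible traffic of FwA and the arm density below which absorption loses nothing. This density is $N^{-1/\lceil\kappa/2\rceil}$. For odd $\kappa$ it is polynomially larger than the density $N^{-2/\kappa}$ at which any estimate of the form $N^2p^\kappa$ stops being informative. For example, every 3-connected network tolerates $o(N^{1/2})$ randomly placed holders, whereas such an estimate allows only $o(N^{1/3})$. To our knowledge, neither the question nor this parity law for vertex failures has been studied before.

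## 2 System Model

We use the model of [14]. There are $N$ agents on a fixed undirected graph $G=(V,E)$, and $K$ arms. Arm $a$ gives independent $\sigma$-sub-Gaussian rewards from a fixed distribution with mean $\mu_a$. Agent $v$ can pull the arms in a set $\mathcal K_v$, which has a unique best arm, of mean $\mu_\star^v$. A pull of $a$ by $v$ costs $\Delta_a^v=\mu_\star^v-\mu_a$. The group regret $R(T)$ is the total cost over $T$ synchronous rounds.

Each agent first pulls each of its arms once. In later rounds $t$ it maximizes the index
$$\hat\mu_a^v(t)+\sqrt{2\alpha\log t/M_a^v(t)},$$
where $M_a^v(t)$ and $\hat\mu_a^v(t)$ are the number and the average of the samples of $a$ known to $v$. We take $\alpha>2\sigma^2$.

Each sample is sent as a message that advances one hop per round, for at most $\gamma\ge1$ hops. We call $\gamma$ the time-to-live (TTL). Duplicate copies are discarded. Agents with $a\in\mathcal K_v$ are the **holders** of $a$, and the others are its **relays**. Under Flooding every agent forwards messages about $a$, and under FwA only the relays do.

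The arm sets are drawn independently from a common distribution before play begins, and expectations include this draw. The uniformly random arm sets in the experiments of [14] are a special case. Write $p_a=\mathbb P[a\in\mathcal K_v]>0$. Let $\underline\Delta_a$ and $\overline\Delta_a$ be the smallest and largest positive values that $\Delta_a^v$ can take. Sums over arms omit those that are never suboptimal.

Throughout, $N\ge\kappa+2$ and $G$ is $\kappa$-connected, meaning that it stays connected after any $\kappa-1$ or fewer vertices are deleted. We set
$$h=\lceil\kappa/2\rceil .$$
The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $\kappa$.

## 3 Flooding

We first relate the regret of either protocol to two graph parameters.

**Definition 3.1.** The **hearing graph** $H_a$ has the holders of $a$ as vertices, with an edge between two holders that receive each other's samples of $a$. Let $\theta(H_a)$ be the least number of cliques covering its vertices. Let $\nu(H_a)\le\theta(H_a)$ be the largest number of its vertices with pairwise disjoint closed neighborhoods.

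Under Flooding, two holders are adjacent when their distance in $G$ is at most $\gamma$. Under FwA, they must be joined by a path of length at most $\gamma$ whose interior consists of relays. In that case $H_a$ is the non-blocking graph power of [14], restricted to the holders.

**Proposition 3.2.** Under either protocol,
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le16\alpha\sum_a\frac{\mathbb E[\theta(H_a)]}{\underline\Delta_a},\qquad
\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge2\alpha\sum_{a\text{ never best}}\frac{\underline\Delta_a\,\mathbb E[\nu(H_a)]}{\overline\Delta_a^{\,2}} .$$
The second sum is over arms that are suboptimal in every possible arm set containing them.

The upper bound is a version of the clique covering bound of [14]. We prove both parts in Appendix A, for all values of $\gamma$. A covering argument then gives the baseline for our comparison.

**Corollary 3.3.** Under Flooding, $\mathbb E[\theta(H_a)]\le\min\{Np_a,\ 1+5N/\gamma\}$.

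The term $Np_a$ corresponds to holders that learn without any cooperation.

## 4 Flooding with Absorption on Well-Connected Networks

### 4.1 Group Regret Bound of FwA

Define the **effective TTL** of arm $a$ by
$$\Lambda_a=\min\{N,\ \gamma,\ p_a^{-\lceil\kappa/2\rceil}\}.$$

**Theorem 4.1.** On every $\kappa$-connected network, FwA satisfies
$$\mathbb E[\theta(H_a)]\le\min\Big\{Np_a,\ 1+\frac{5N}{\gamma}+4N(106\,p_a)^{h}\Big\}.$$
Consequently,
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\lesssim\alpha\sum_a\frac{N}{\underline\Delta_a}\min\Big\{p_a,\frac1{\Lambda_a}\Big\}.$$

Call a connected component of the subgraph induced by the relays a **cluster**. With a long enough TTL, all holders adjacent to one cluster hear each other. The main task is therefore to count clusters.

**Theorem 4.2.** Delete each vertex of a $\kappa$-connected graph on $N$ vertices independently with probability $p$. The expected number of remaining components is at most $1+3N(106\,p)^{\lceil\kappa/2\rceil}$.

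For intuition, let holders turn into relays one at a time. Each cluster has $\kappa$ disjoint routes to other clusters, and a route may be counted from both ends. This suggests the exponent $\kappa/2$. The difficulty is to gain the additional $1/2$ for odd $\kappa$.

Consider a wheel, that is, a cycle together with a hub adjacent to all of it. It is 3-connected and has $\Theta(N^2)$ minimum cuts. All of them contain the hub, however, so the wheel breaks into about $Np$ clusters only with probability $p$. The next theorem shows that, for odd $\kappa$, an abundance of minimum cuts always requires vertices of large degree. Write $\operatorname{vol}(X)=\sum_{x\in X}\deg x$.

**Theorem 4.3.** Let $\kappa\ge3$ be odd and let $G$ be $\kappa$-connected. Then
$$\sum_X\frac1{\operatorname{vol}(X)}\le6\cdot8^\kappa N,$$
where $X$ ranges over the sets of $\kappa$ vertices whose deletion disconnects $G$.

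The wheel attains the order $N$. The cycle shows that no linear bound holds for $\kappa=2$. Theorems 4.1, 4.2 and 4.3 are proved in Appendices A, B and C.

### 4.2 Consequences for Protocol Design

*Guaranteed speed-up.* Once $N$ and $\gamma$ exceed $p_a^{-h}$, cooperation reduces the factor $Np_a$ in the regret bound to $O_\kappa(Np_a^h)$. By the lower bound of Section 5, the orders in the following table are exact in the worst case.

| Connectivity | 1 or 2 | 3 or 4 | 5 or 6 |
|---|---|---|---|
| Effective TTL | $p^{-1}$ | $p^{-2}$ | $p^{-3}$ |
| Speed-up | $1$ | $p^{-1}$ | $p^{-2}$ |

*Lossless absorption.* Let $C_N^h$ be the **ring** in which $N$ agents lie on a cycle and two agents are adjacent when their cyclic distance is at most $h$. It is $2h$-connected [10], and hence $\kappa$-connected.

**Corollary 4.4.** Fix $\kappa$, take $\gamma\ge N$, and let $N\to\infty$. If $p_aN^{1/h}\to0$, then on every $\kappa$-connected network, with probability tending to one, FwA delivers every sample of $a$ to every holder. If $p_aN^{1/h}\to\infty$, then $\nu(H_a)\to\infty$ in probability on the ring.

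*Communication efficiency.* The effective TTL also limits how many messages absorption can save.

**Corollary 4.5.** Suppose that each holder emits one message about $a$. Under FwA, the expected number of transmissions is $\gtrsim Np_a\Lambda_a$ on every $\kappa$-connected network, and $\lesssim Np_a\Lambda_a$ on the ring.

Both corollaries are proved in Appendix D.

## 5 Regret Lower Bound

A single network shows that Theorem 4.1 is tight for all arm densities and all TTLs.

**Theorem 5.1.** On the ring $C_N^h$, FwA satisfies $\mathbb E[\nu(H_a)]\gtrsim N\min\{p_a,1/\Lambda_a\}$. Consequently,
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\gtrsim\alpha\sum_{a\text{ never best}}\frac{N\underline\Delta_a}{\overline\Delta_a^{\,2}}\min\Big\{p_a,\frac1{\Lambda_a}\Big\}.$$
The same holds for Flooding with $\Lambda_a$ replaced by $\min\{N,\gamma\}$.

The proof is in Appendix D. We sum over arms that are never best because an agent exploiting an arm supplies samples of it at no cost [19].

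When all agents share their best arm, every other arm appears in the sum and has $\underline\Delta_a=\overline\Delta_a=\Delta_a$. The worst-case coefficient of $\log T$ over $\kappa$-connected networks is then
$$\Theta_\kappa\bigg(\sum_a\frac{\alpha}{\Delta_a}\Big[\min\Big\{Np_a,\ 1+\frac N\gamma\Big\}+Np_a^{\lceil\kappa/2\rceil}\Big]\bigg).$$
The first term in brackets is the worst case of Flooding, and the second is the price of absorption.

## 6 Conclusion

With random arm sets, absorption on a $\kappa$-connected network behaves in the worst case like a TTL of $p^{-\lceil\kappa/2\rceil}$. The guarantee improves when the connectivity rises from an even value to the next odd one, and keeps the same order at the following step. Our regret bounds concern UCB on static networks and are asymptotic in the horizon. The constants are exponential in $\kappa$ and have not been optimized, so the results are most informative for rare arms. Whether a similar law holds on dynamic networks remains open.

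## Appendix A. Proof of Theorem 4.1 – Regret Upper Bound

We split the clusters into groups of small diameter, each of which gives a clique of the hearing graph.

**Lemma A.1.** Let $\gamma\ge2$. The vertices of a graph with at most $N$ vertices and $c$ components can be partitioned into at most $c+5N/\gamma$ groups, such that any two vertices of a group are within distance $\gamma-2$ in that graph.

Fix an arm of density $p$. Covering the holders by singletons gives $\mathbb E[\theta]\le Np$, which settles the case $\gamma=1$. For $\gamma\ge2$, applying Lemma A.1 to $G$ proves Corollary 3.3.

For FwA, apply the lemma to the subgraph induced by the relays. The holders adjacent to one group form a clique of $H_a$. If there are $c$ clusters and $y$ holders with no relay neighbor, then
$$\theta(H_a)\le c+5N/\gamma+y.$$
All degrees are at least $\kappa$, so $\mathbb E[y]\le Np^{\kappa+1}$. Theorem 4.2 and Proposition 3.2 now give Theorem 4.1. ∎

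### A.1 Proof of Lemma A.1

Let $\rho=\lfloor(\gamma-2)/2\rfloor$, and choose a maximal set of centers at pairwise distances greater than $\rho$. Assign each vertex to a center within distance $\rho$. The balls of radius $\lfloor\rho/2\rfloor$ around the centers are disjoint. In a component with at least two centers, each such ball has at least $\lfloor\rho/2\rfloor+1\ge\gamma/5$ vertices. Hence there are at most $c+5N/\gamma$ centers. ∎

### A.2 Proof of Proposition 3.2

There are finitely many assignments of arm sets, so we may condition on one.

*Concentration.* Fix $v$ and $a\in\mathcal K_v$. List the pulls of $a$ made in the closed neighborhood of $v$ in $H_a$, ordered by round and then by agent. Each pull is decided before its reward is drawn, so the listed rewards form an i.i.d. sequence, which we extend by independent samples if it is finite.

In round $t$, agent $v$ knows all listed samples from rounds up to $t-\gamma$. It therefore knows an initial segment of length at most $Nt$ and a subset of the next $N\gamma$ entries. A union bound over these index sets gives
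$$\mathbb P\Big[|\hat\mu_a^v(t)-\mu_a|\ge\sqrt{2\alpha\log t/M_a^v(t)}\Big]\le2(Nt+1)2^{N\gamma}\,t^{-\alpha/\sigma^2}\qquad(t>K).$$
Call round $t$ *bad* if $t\le K$ or if this event occurs for some $v$ and $a$. Since $\alpha>2\sigma^2$, the expected number of bad rounds is finite. The same description of the known samples, with the strong law of large numbers, shows that almost surely $\hat\mu_a^v(t)\to\mu_a$ whenever $M_a^v(t)\to\infty$.

*Upper bound.* In a good round $t\le T$, a suboptimal pull of $a$ by $v$ requires
$$(\Delta_a^v)^2M_a^v(t)\le8\alpha\log T.$$
List such pulls within one clique of $H_a$ in chronological order. The $(N\gamma+i)$-th is made with at least $i$ known samples. Its cost is thus at most $\sqrt{8\alpha\log T/i}$, and $i\le8\alpha\log T/\underline\Delta_a^2$. Summing over $i$, the clique contributes at most $16\alpha\log T/\underline\Delta_a+O(1)$. Now sum over a minimum clique cover and over the arms.

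*Lower bound.* We adapt the usual almost-sure analysis of UCB, as in [9]. Let $v$ hold an arm $a$ that is never best. Agent $v$ pulls some arm at least $T/(2K)$ times during $(T/2,T]$. Let $t$ be the last of these rounds.

Almost surely, $t$ is good for all large $T$, so the index of the pulled arm is at most $\mu_\star^v+o(1)$. The index of $a$ in that round is no larger. This forces $M_a^v\to\infty$, since otherwise its estimate would stabilize while its bonus diverges. Therefore $\hat\mu_a^v\to\mu_a$, and
$$M_a^v(t)\ge(2\alpha-o(1))\log T/\overline\Delta_a^{\,2}.$$
These samples come from the closed neighborhood of $v$, and each costs at least $\underline\Delta_a$. Sum over $\nu(H_a)$ disjoint closed neighborhoods and over the arms, and apply Fatou's lemma. ∎

## Appendix B. Proof of Theorem 4.2 – Counting Clusters

We derive a differential inequality in $p$, in the spirit of contraction arguments for link failures [11, 15]. The use of Menger paths between clusters follows the connector paths of [4]. For odd $\kappa$, we obtain one more path per cluster by allowing a small set of holders to be used twice.

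Write $q=1-p$, let $S$ be the set of deleted vertices (the holders), and let $c$ be the number of clusters. Set $F(p)=\mathbb E[c]$.

Removing edges cannot decrease $c$. For $\kappa=1$, passing to a spanning tree gives $F(p)\le Nq-(N-1)q^2\le1+Np$. Assume from now on that $\kappa\ge2$. Every $\kappa$-connected graph has a $\kappa$-connected spanning subgraph with at most $\kappa N$ edges [17], so we may also assume $|E|\le\kappa N$. The theorem is trivial for $p>1/2$.

A *cut* will mean a set of exactly $\kappa$ vertices whose deletion disconnects $G$. We define a set $Z\subseteq S$ as follows.

- For even $\kappa$, let $Z=\emptyset$.
- For odd $\kappa$, call $v$ *heavy* if $\deg v\ge p^{1-h}$. Let $Z$ contain all heavy holders, together with one vertex from each cut $X\subseteq S$ that has no heavy vertex.

For odd $\kappa$, the set $Z$ meets every cut contained in $S$. Write $z(p)=\mathbb E|Z|$.

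**Lemma B.1.** For $0<p\le1/2$,
$$hq\,(F(p)-1)\le pF'(p)+z(p)+\kappa Np^{\kappa+1}.$$

**Lemma B.2.** For odd $\kappa\ge3$, we have $\int_0^1z(x)x^{-h-1}\,dx\le19\cdot8^\kappa N$.

Let $\phi(p)=(e^p/p)^h$, so that $\phi'/\phi=-hq/p$. Lemma B.1 gives
$$\big((F-1)\phi\big)'\ge-\frac{\phi}{p}\big(z+\kappa Np^{\kappa+1}\big).$$
Integrate from $p$ to $1/2$, using $F(1/2)\le N$. Since $z=0$ for even $\kappa$ and $8^\kappa=64^h/8$ for odd $\kappa$, we obtain
$$(F(p)-1)\phi(p)\le e^{h/2}N\Big(2^h+\tfrac{19}{8}\,64^h+\kappa\Big)\le3N(64\sqrt e)^h.$$
The theorem follows from $1/\phi(p)\le p^h$ and $64\sqrt e<106$. ∎

### B.1 Proof of Lemma B.1

For $v\in S$, let $j(v)$ be the number of clusters adjacent to $v$. Write $d_v=\deg v$ and
$$m=\mathbb E\sum_{v\in S}(j(v)-1)_+ .$$
Turning $v$ into a relay changes $c$ by $1-j(v)$. Differentiating the product measure therefore gives
$$pF'(p)=\mathbb E\sum_{v\in S}(j(v)-1)=m-\sum_vp^{d_v+1}.\tag{1}$$

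Call an ordered pair $(u,v)$ of adjacent holders a *gap pair* if $j(u)=1$ and $v$ is not adjacent to the cluster next to $u$. Let $g$ be the number of gap pairs.

*Paths out of a cluster.* Suppose $c\ge2$ and fix a cluster $C$. Give capacity two to the vertices of $Z$ and capacity one to the other holders. A set of holders separating $C$ from the other clusters has at least $\kappa$ elements. If $\kappa$ is odd and it has exactly $\kappa$, it meets $Z$. Its capacity is thus always at least $2h$.

By Menger's theorem with vertex capacities, there are $2h$ paths from $C$ to other clusters, possibly with repetitions, whose interiors lie in $S$ and which together respect the capacities. Charge each path to its last interior vertex $u$ adjacent to $C$. If $j(u)=1$, the next vertex on the path must be a holder, and it forms a gap pair with $u$.

Do this for every cluster. A holder $u$ with $j(u)\ge2$ is charged at most $j(u)\le2(j(u)-1)$ times if $u\notin Z$, and at most $2(j(u)-1)+2$ times if $u\in Z$. A charged holder with $j(u)=1$ begins a gap pair and is charged at most $1+\mathbf 1[u\in Z]$ times. Hence
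$$2h(c-1)\le2\sum_{u\in S}(j(u)-1)_++g+2|Z|.\tag{2}$$
This inequality also holds trivially when $c\le1$.

*Counting gap pairs.* The expected number of gap pairs $(u,v)$ with $j(v)=0$ is at most $\sum_vd_vp^{d_v+1}$.

Now fix adjacent vertices $u,v$, and consider a configuration in which $(u,v)$ is a gap pair with $j(v)\ge1$. Turn $u$ into a relay. It joins its only adjacent cluster, and no clusters merge. Afterwards $j(v)\ge2$, and $u$ is the only neighbor of $v$ in the cluster of $u$.

For fixed $(u,v)$, this map is injective and multiplies probabilities by $q/p$. In any configuration, at most $j(v)$ vertices are the only neighbor of $v$ in their cluster, and $j(v)\le2(j(v)-1)$ when $j(v)\ge2$. Summing over $(u,v)$ gives
$$\mathbb E[g]\le\frac{2p}{q}\,m+\sum_vd_vp^{d_v+1}.\tag{3}$$

Take expectations in (2), insert (3), and multiply by $q/2$. Together with (1), this yields
$$hq(F-1)\le pF'+z+\sum_v(1+d_v/2)\,p^{d_v+1}.$$
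For $p\le1/2$, the quantity $(1+d/2)p^{d+1}$ decreases in $d$. As $d_v\ge\kappa\ge2$, the last sum is at most $\kappa Np^{\kappa+1}$. ∎

### B.2 Proof of Lemma B.2

Here $\kappa=2h-1$ and $h\ge2$. At density $x$, a cut without heavy vertices has volume at most $\kappa x^{1-h}$. Thus
$$z(x)\le x\cdot\#\{v:\deg v\ge x^{1-h}\}+x^{2h-1}\cdot\#\{X:\operatorname{vol}(X)\le\kappa x^{1-h}\}.$$
Integrating the contribution of each vertex and each cut separately gives
$$\int_0^1\frac{z(x)}{x^{h+1}}\,dx\le\frac1{h-1}\Big(\sum_v\deg v+\sum_X\frac{\kappa}{\operatorname{vol}(X)}\Big).$$
Now use $\sum_v\deg v\le2\kappa N$, the bound $\kappa/(h-1)\le3$, and Theorem 4.3. The right side is at most $6N+18\cdot8^\kappa N\le19\cdot8^\kappa N$. ∎

## Appendix C. Proof of Theorem 4.3 – Minimum Cuts for Odd Connectivity

Minimum vertex cuts can overlap in several degenerate ways [6, 18]. We remove these by recording only how a cut splits a dominating set that it avoids.

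**Lemma C.1.** For every dominating set $D$ of $G$,
$$\sum_{X:\,X\cap D=\emptyset}\frac1{\operatorname{vol}(X)}\le6\cdot2^\kappa N.$$

To deduce the theorem, let $D_0$ contain each vertex independently with probability $1/2$. Form a dominating set $D$ by adding every vertex that $D_0$ does not dominate.

Given a cut $X$, choose for each of its vertices a neighbor outside $X$, which exists because degrees are at least $\kappa$. With probability at least $4^{-\kappa}$, the set $D_0$ avoids $X$ and contains all these neighbors. In that case $X\cap D=\emptyset$. Taking expectations in Lemma C.1 proves Theorem 4.3. ∎

### C.1 Crossing Separations

Write $\partial Q$ for the set of vertices outside $Q$ that have a neighbor in $Q$. A *separation* is a partition $(A,X,B)$ of $V$ with $|X|=\kappa$, whose *sides* $A$ and $B$ are nonempty and have no edge between them. By $\kappa$-connectivity, $\partial A=\partial B=X$.

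The *corners* of two separations are the four intersections of a side of one with a side of the other. The following is the standard count for wheel cuts [6, 18], and it is where parity enters.

**Lemma C.2.** Let $(A,X,B)$ and $(A',X',B')$ be separations with four nonempty corners. Each corner $Q$ is a side of a separation, and
$$X\cap X'\subseteq\partial Q\subseteq X\cup X',\qquad|\partial Q\cap X|>\kappa/2.$$

*Proof.* The boundary of $A\cap A'$ lies in $(X\cap A')\cup(X\cap X')\cup(X'\cap A)$, and similarly for the other corners. For two opposite corners, the sizes of these sets add up to $2\kappa$. Each boundary disconnects $G$, so it has exactly $\kappa$ elements and equals the set containing it.

Comparing the corners $A\cap A'$ and $A\cap B'$ gives $|X\cap A'|=|X\cap B'|$. Hence every corner has $|\partial Q\cap X|=(\kappa+|X\cap X'|)/2\ge\kappa/2$. The inequality is strict because $\kappa$ is odd. ∎

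Two subsets $I,J$ of a set $D$ *cross* if $I\cap J$, $I\setminus J$, $J\setminus I$ and $D\setminus(I\cup J)$ are all nonempty. The *branches* of an inner node of a tree are the sets of leaves in the components left by deleting that node. We use the following classical representation.

**Theorem C.3** (Cunningham and Edmonds [7]; see [2, 16] for the formulation as weakly bipartitive families). Let $\mathcal F$ be a family of nonempty proper subsets of a finite set $D$, closed under complements and under intersections of crossing members. Then there is a tree with leaf set $D$ and no node of degree two, with the following property. Each member of $\mathcal F$ is either the leaf set on one side of an edge, or a union of between $2$ and $w-2$ branches at a node of degree $w$ of one of two kinds:

- *complete:* every union of between $2$ and $w-2$ branches belongs to $\mathcal F$;
- *circular:* the branches are cyclically ordered, and such a union belongs to $\mathcal F$ exactly when its branches are consecutive.

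### C.2 Proof of Lemma C.1

We consider only separations whose cut avoids $D$, and assume that at least one exists. The *trace* of a side $A$ is $A\cap D$.

Fix a map $\pi:V\to D$ that is the identity on $D$ and sends each other vertex to a neighbor. If $v$ lies in a side $A$, then so does $\pi(v)$, because $\partial A$ avoids $D$. Thus traces are nonempty, and sides with disjoint traces are disjoint.

The family of traces is closed under complements. By Lemma C.2, it is also closed under intersections of crossing members. Take the tree given by Theorem C.3. It has at most $2N$ edges, so its degrees sum to at most $4N$.

*Each trace comes from at most $2^\kappa$ cuts.* Let $I$ be a trace. No edge joins $I$ to $D\setminus I$, so Menger's theorem gives $\kappa$ paths between these sets with disjoint interiors outside $D$. On each path, choose consecutive vertices $x,y$ with $\pi(x)\in I$ and $\pi(y)\notin I$.

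If $(A,X,B)$ has $A\cap D=I$, then $x\notin B$ and $y\notin A$. As $x$ and $y$ are adjacent, $X$ meets $\{x,y\}\setminus D$. These are $\kappa$ disjoint sets of size at most two, which leaves at most $2^\kappa$ choices for $X$.

For each cut $X$ avoiding $D$, now fix a separation $(A,X,B)$ in which $A$ is a single component of $G-X$. We distinguish three cases according to the trace of $A$.

*Case 1: an edge of the tree.* There are at most $2\cdot2^\kappa N$ such cuts, and each contributes at most one to the sum.

*Case 2: a complete node.* We show that this cannot occur. Group the branches into four nonempty sets $I_1,\dots,I_4$ with $A\cap D=I_1\cup I_2$. There are separations with traces $I_1\cup I_3$ and $I_1\cup I_4$. Call their cuts $X'$ and $X''$.

Let $Q_i$ be the intersection of the three sides containing $I_i$. The four sets $Q_i$ are nonempty, disjoint and pairwise nonadjacent, so $|\partial Q_i|\ge\kappa$.

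A vertex in some $\partial Q_i$ lies in at least one of the three cuts. Any two of the $Q_i$ are split by two of the separations, so a vertex in two boundaries lies in at least two cuts. Any three of the $Q_i$ are split by every separation, so a vertex in three or four boundaries lies in all three cuts. Counting incidences gives
$$4\kappa\le\sum_i|\partial Q_i|\le3\kappa+|X\cap X'\cap X''|.$$
Hence $X=X'$. The connected set $A$ then avoids $X'$ but contains both $I_1$ and $I_2$, which $X'$ separates. This is a contradiction.

*Case 3: a circular node of degree $w$.* We claim that $\operatorname{vol}(X)\ge w/2$. Number the branches cyclically, and write $[i,j]$ for the union of branches $i$ through $j$. The connectedness of $A$ is not needed here. After exchanging the sides and renumbering if necessary, we may therefore assume $A\cap D=[1,s]$ with $2\le s\le w/2$.

For $s<i<w$, the set $[s,i]$ is a trace that crosses $[1,s]$. Lemma C.2 gives two corners $L_i,M_i\subseteq B$, with traces $[s+1,i]$ and $[i+1,w]$. The boundary of each contains more than half of $X$.

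For $s+2\le i\le w-1$, some vertex of $X$ therefore lies in $\partial L_i\cap\partial M_{i-1}$. The traces $[s+1,i]$ and $[i,w]$ of these two sides cross. A second application of Lemma C.2 shows that this vertex has a neighbor in $L_i\cap M_{i-1}$.

The corner $L_i\cap M_{i-1}$ has trace $[i,i]$, so these corners are pairwise disjoint. We have thus found $w-s-2\ge w/2-2$ distinct edges from $X$ to $B$. There are also at least $\kappa\ge3$ edges from $X$ to $A$, which proves the claim.

The node accounts for at most $w^2/2$ complementary pairs of traces, and hence for at most $2^\kappa w^2/2$ cuts. It contributes at most $2^\kappa w$ to the sum. All circular nodes together contribute at most $4\cdot2^\kappa N$, and adding Case 1 proves the lemma. ∎

## Appendix D. Proof of Theorem 5.1 – Regret Lower Bound

Fix an arm and omit its subscript. We bound $\mathbb E[\nu]$ once for each of the three terms in $\Lambda$. We use the fact that a set of $n$ agents contains a holder with probability at least $\frac12\min\{1,np\}$.

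*Network size.* Since $\nu\ge1$ whenever a holder exists, $\mathbb E[\nu]\ge\frac12N\min\{p,1/N\}$.

*TTL.* Suppose $N\ge4h\gamma$. Choose $\lfloor N/(4h\gamma)\rfloor$ arcs of $2h\gamma$ agents, separated by gaps of at least $2h\gamma$ agents. Holders in different arcs are more than $2\gamma$ hops apart, so their closed neighborhoods in the hearing graph are disjoint. This gives $\mathbb E[\nu]\gtrsim N\min\{p,1/\gamma\}$. For $N<4h\gamma$, the same estimate follows from the previous one. Both estimates also apply to Flooding.

*Absorption.* Mark $\lfloor N/h\rfloor$ disjoint blocks of $h$ consecutive agents. Call a block a *barrier* if all of its agents are holders. The number $b$ of barriers is binomial with mean $\lfloor N/h\rfloor p^h$.

Select $\lfloor b/3\rfloor$ holders, one from every third barrier. Both arcs between any two selected holders contain at least two whole barriers. An edge cannot jump over a barrier, so every walk between two selected holders has at least two holders in its interior. If their closed neighborhoods in the hearing graph met, they would be joined by a walk with at most one interior holder. Hence
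$$\nu\ge\max\{\mathbf 1[b\ge1],\lfloor b/3\rfloor\}\ge b/5,\tag{4}$$
and $\mathbb E[\nu]\gtrsim Np^h$.

Since $p^h\le p$, the largest of the three estimates has order $N\min\{p,1/\Lambda\}$. The regret bound follows from Proposition 3.2. ∎

### D.1 Proof of Corollary 4.4

Use $c$ and $y$ as in Appendix A. For $\gamma\ge N$, the holders adjacent to a cluster form a clique, so $\theta\le c+y$. Also $c+y\ge1$ in every configuration. Markov's inequality and Theorem 4.2 give
$$\mathbb P[\theta\ge2]\le\mathbb E[c+y-1]\le4N(106\,p)^h,$$
which proves the first claim. If $Np^h\to\infty$, then $b\to\infty$ in probability, and (4) proves the second. ∎

### D.2 Proof of Corollary 4.5

Let $P$ count the ordered pairs $(v,w)$ of distinct agents joined by a path of length at most $\gamma$ whose interior consists of relays. Whether a pair is counted does not depend on whether $v$ is a holder. The expected number of transmissions is therefore at least $p\,\mathbb E[P]$.

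Adjacent pairs give $P\ge N$. This suffices when $\gamma=1$ or $p>1/2$, since then $\Lambda\le2^h$.

Otherwise, let $U$ be the number of relays. Lemma A.1 partitions them into $\ell$ groups, and $\mathbb E[\ell]\lesssim N/\Lambda$ by Theorem 4.2. All pairs of distinct agents within a group are counted by $P$, so $U^2\le\ell(P+N)\le2\ell P$. The Cauchy–Schwarz inequality gives
$$N^2/4\le(\mathbb E[U])^2\le2\,\mathbb E[\ell]\,\mathbb E[P].$$
Thus $\mathbb E[P]\gtrsim N\Lambda$, which proves the lower bound.

On the ring, a message travels at most $h\gamma$ positions in either direction and cannot pass $h$ consecutive holders. Scanning disjoint blocks outward from its source, we examine at most $p^{-h}$ blocks in expectation before finding a barrier or exhausting the ring. The message therefore reaches $\lesssim\Lambda$ agents in expectation. Each of them transmits it to at most $2h$ neighbors, and summing over the sources proves the upper bound. ∎
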